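# The Size of Affine Reductions for Popular Matchings with Critical Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a marriage instance with critical men, we are given a bipartite graph $G=(A\cup B,E)$ with strict preferences and a set $C\subseteq A$ of men who must be matched. Chatterjee and Nimbhorkar approach the popular edge problem in this setting through an auxiliary marriage instance whose stable matchings map linearly onto the dominant feasible matchings of $G$. With $\ell=|C|$ and $m=|E|$, that instance can have $\Theta(\ell m)$ edges, whereas $O(m)$ edges suffice without critical nodes.

We ask whether the factor $\ell$ can be avoided by using any other marriage instance and any affine map. We show that $\Omega(\ell m)$ edges are necessary for a family of graphs of maximum degree three. For all large $\ell$ and all $\ell\le m\le \ell^2$, we show that $\Omega(\ell m/\log^6\ell)$ edges are necessary in the worst case. Both bounds are unconditional, and both also hold for popular maximum matchings.

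Together with a pruning of the known reduction, this shows that the worst-case size of such a reduction is $m+\ell\min\{m,\ell^2\}$, up to a factor $O(\log^6 \ell)$.

## 1 Introduction

A *marriage instance* is a bipartite graph $G=(A\cup B,E)$ of men and women in which every vertex ranks its neighbors strictly and prefers any of them to being unmatched. A matching is *stable* if no two adjacent vertices prefer each other to what the matching gives them. Gärdenfors [6] proposed comparing matchings by a vote instead. We say that $N$ *beats* $M$ if more vertices prefer $N$ to $M$ than prefer $M$ to $N$.

In many applications, the men in a given set $C\subseteq A$ are *critical*, and a matching is *feasible* only if it matches all of them. We assume that a feasible matching exists and that $G$ has no isolated vertex.

**Definition 1 (Popular and dominant feasible matchings [2]).** A feasible matching is a *popular feasible matching* if no feasible matching beats it. It is a *dominant feasible matching* if, in addition, it beats every larger feasible matching.

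The standard way to work with these matchings is to turn them into stable matchings. For $C=\emptyset$, Cseh and Kavitha [3] built an instance with $O(|E|)$ edges whose stable matchings map onto the dominant matchings. Chatterjee and Nimbhorkar [2] extended this to critical men. Their instance $G''$ has $|C|+2$ copies of each critical man, one for each *level*. An edge of $G$ is in the image of a stable matching exactly when one of its copies is used. This map is linear and onto, so questions about forced edges and edge costs in $G$ become questions about stable matchings. The following definition keeps only these two properties. We identify sets with their incidence vectors.

**Definition 2 (Affine reduction).** An *affine reduction* for a family $\mathcal F$ of matchings of $G$ is a marriage instance $G^*$ together with an affine map $\mathbb R^{E(G^*)}\to\mathbb R^{E}$ that sends the set of stable matchings of $G^*$ onto $\mathcal F$. Its *size* is $|E(G^*)|$.

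The instance $G^*$ need not resemble $G$ or be efficiently computable. The map may have arbitrary real coefficients and need not be injective.

### 1.1 Our contributions

We show that the blow-up caused by the levels is unavoidable for affine reductions. For sparse graphs, the bound is tight up to a constant.

**Theorem 3.** *For every $k\ge1$, there is an instance of maximum degree three with $\ell=4k$ critical men and $m=10k$ edges such that every affine reduction for its dominant feasible matchings has size at least $\ell m/160$.*

Our main result covers every density, at the cost of a polylogarithmic factor.

**Theorem 4.** *For every sufficiently large $\ell$ and every $m\ge\ell$, there is an instance with at most $\ell$ men, all critical, and at most $m$ edges such that every affine reduction for its dominant feasible matchings has size*
$$\Omega\!\left(\frac{\ell}{\log^4\ell}\cdot\min\Big\{m,\ \frac{\ell^2}{\log^2\ell}\Big\}\right).$$

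The instances in both theorems have $C=A$ and $|A|=|B|$, so their feasible matchings are the perfect matchings. Hence the bounds also hold for minimum size popular feasible matchings, and for matchings that are popular among the maximum matchings. In particular, on graphs with $n$ vertices, the latter can require size $\Omega(n^3/\log^6n)$, while Kavitha's reduction [10] has size $O(mn)=O(n^3)$.

When $m$ is much larger than $\ell^2$, the instance $G''$ can be pruned without changing its stable matchings. This gives nearly matching bounds in the whole range.

**Corollary 5.** *Let $\ell$ be sufficiently large and $m\ge\ell$. Over all instances with at most $\ell$ critical men and at most $m$ edges, the worst-case size of a smallest affine reduction for the dominant feasible matchings is*
$$O\big(m+\ell\min\{m,\ell^2\}\big)\qquad\text{and}\qquad\Omega\big(m+\ell\min\{m,\ell^2\}/\log^6\ell\big).$$

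These are bounds on reductions that represent the whole family. They do not bound the running time of other algorithms for the popular edge problem. We leave the polylogarithmic gap open.

### 1.2 Overview of our proofs

The stable matchings of $G^*$ correspond to the ideals of its rotation poset. Under any affine reduction, the rotations that affect a fixed edge of $G$ form a chain. Forbidding that edge shrinks the poset by at least half the length of the chain. So it is enough to find an edge with a long chain, forbid it, and repeat.

For Theorem 3, we encode the $k$-subsets of a $2k$-set. Rotations then move $k$ tokens around, and each token has to visit more than $k$ positions.

For Theorem 4, we join $\Theta(\log^2\ell)$ dense *hubs* in pairs by long sparse *tubes*. The tubes let the hubs take their levels independently from a large range. They also force the chains of two hubs to move in the same direction whenever the two hubs are shifted by the same odd number of half-levels. An entropy argument shows that this condition alone makes some chain long.

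### 1.3 Related Results

Levels were introduced by Kavitha [9]. They were adapted to lower quotas by Nasre and Nimbhorkar [15] and to critical nodes by Kavitha [11]. Surjective reductions are given in [3] for dominant matchings, in [10] for popular maximum matchings, and by Kavitha and Makino [12] for popular perfect many-to-many matchings. We know of no earlier superlinear lower bound on affine reductions for dominant feasible matchings or popular maximum matchings.

Faenza and Kavitha [4] proved that the polytope of *all* popular matchings has near-exponential extension complexity, which rules out small affine reductions for that family. Extension complexity cannot give Theorem 3, because the polytope of our instance has at most $4k+1$ facets.

Rotation posets are due to Irving and Leather [8]. Faenza and Zhang [5] studied lattices that are represented affinely and bijectively by a poset, including the stable matchings of more general markets. We use their notion without injectivity. Since we bound the number of poset elements, our bounds also apply to the rotation posets of those markets.

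We borrow three ideas from other areas. The count in Lemma 11 parallels the crosspoint bound for concentrators [14]. Section 4.3 uses the conditioning argument of Montanari [13] and Raghavendra and Tan [16], followed by a consistency argument in the style of linearity testing [1].

**A comparison with [2]:** Chatterjee and Nimbhorkar give two reductions, $G'$ for minimum size popular feasible matchings and $G''$ for dominant feasible matchings. We use only $G''$, and only for the upper bound in Corollary 5. The map from $G'$ is not always onto. Indeed, $G'=G$ when $C=\emptyset$, and in $K_{2,2}$ with identical lists on each side, both perfect matchings are minimum size popular matchings but only one is stable. Our lower bounds use no result of [2].

### 1.4 Organization of the paper

Section 2 passes from reductions to posets. Section 3 proves Theorem 3, and Section 4 proves Theorem 4. Corollary 5 is proved in Appendix A.

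## 2 The Representations

An *ideal* of a poset is a downward closed subset. We write $[n]=\{1,\dots,n\}$.

**Definition 6 (Representation).** A *representation* of a family $\mathcal F\subseteq\{0,1\}^E$ consists of a finite poset $P$ and vectors $\mathbf v_0,\mathbf v_p\in\mathbb R^E$ $(p\in P)$ such that
$$f(I)=\mathbf v_0+\sum_{p\in I}\mathbf v_p$$
maps the ideals of $P$ onto $\mathcal F$. Its *size* is $|P|$.

We use the following classical fact, in which $P$ is the rotation poset and $\mathbf v_0$ is the man-optimal stable matching.

**Theorem 7 ([8]; see also [7]).** *The stable matchings of a marriage instance $G^*$ have a representation of size at most $|E(G^*)|$.*

Composing with the affine map, an affine reduction of size $s$ for $\mathcal F$ gives a representation of $\mathcal F$ of size at most $s$. So it suffices to bound the size of representations.

Fix a representation of $\mathcal F$. For $e\in E$ and an ideal $I$, put
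$$K_e=\{p\in P:\mathbf v_p(e)\ne0\},\qquad h_e(I)=|I\cap K_e|.$$

**Lemma 8.** *Every $\mathbf v_p$ has entries in $\{0,\pm1\}$, and every $K_e$ is a chain. Moreover, $f(I)_e\equiv \mathbf v_0(e)+h_e(I)\pmod 2$ for every ideal $I$.*

*Proof.* Removing $p$ from the ideal it generates leaves an ideal, so $\mathbf v_p$ is a difference of two $0/1$ vectors. This gives the first and last claims.

Suppose $p,p'\in K_e$ are incomparable. Let $I$ consist of the elements strictly below $p$ or strictly below $p'$. Then $I$, $I\cup\{p\}$, $I\cup\{p'\}$ and $I\cup\{p,p'\}$ are all ideals. The first three force $\mathbf v_p(e)=\mathbf v_{p'}(e)=1-2f(I)_e$. The fourth then has $e$-coordinate $2$ or $-1$, a contradiction. ∎

Consequently, $h_e(I\cap J)$ and $h_e(I\cup J)$ are the minimum and the maximum of $h_e(I)$ and $h_e(J)$.

**Lemma 9.** *Let $\varphi$ be an affine function that is nonnegative on $\mathcal F$, and suppose that $\mathcal F'=\{x\in\mathcal F:\varphi(x)=0\}$ is nonempty. Then $\mathcal F'$ has a representation of size at most $|P|$. If $\varphi(x)=x_e$, it has one of size at most $|P|-|K_e|/2$.*

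*Proof.* Let $\mathcal R$ be the set of ideals mapped into $\mathcal F'$. Since $f(I\cap J)+f(I\cup J)=f(I)+f(J)$, the set $\mathcal R$ is closed under intersection and union. Let $I_0$ and $I_1$ be its least and greatest members.

For $p\in I_1\setminus I_0$, let $I_p$ be the least member of $\mathcal R$ containing $p$. Group the elements with equal $I_p$ into classes, and order the classes by inclusion of these sets. Every member of $\mathcal R$ is the union of $I_0$ and an ideal of classes. Conversely, such a union is the union of $I_0$ and some sets $I_p$, so it lies in $\mathcal R$. Hence the classes represent $\mathcal F'$, with base vector $f(I_0)$ and with each class carrying the sum of its vectors.

Now let $\varphi(x)=x_e$. By Lemma 8, the sets $I\cap K_e$ with $I\in\mathcal R$ are prefixes of $K_e$ whose lengths all have the same parity. So every class that meets $K_e$ contains at least two of its elements. There are at most $|K_e|/2$ such classes, and at most $|P|-|K_e|$ other classes. ∎

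Call $e,e'\in E$ *exclusive* in $\mathcal F$ if no member of $\mathcal F$ contains both.

**Lemma 10.** *Let $I,J$ be ideals. Let $e_1,\dots,e_r$, with $r\ge2$, belong alternately to $f(I)$ and $f(J)$, and let consecutive terms be exclusive in $\mathcal F$. Then the numbers $h_{e_i}(J)-h_{e_i}(I)$ are nonzero and all have the same sign.*

*Proof.* It suffices to treat an exclusive pair with $e\in f(I)$ and $e'\in f(J)$. Then $e\notin f(J)$ and $e'\notin f(I)$, so both differences are nonzero. If their signs differ, then one of $I\cap J$ and $I\cup J$ agrees with $I$ on $K_e$ and with $J$ on $K_{e'}$. Its image contains both $e$ and $e'$, a contradiction. ∎

## 3 The Lower Bound for Sparse Instances

### 3.1 Representing subsets of a fixed size

**Lemma 11.** *Every representation of the family of $k$-subsets of $[2k]$ has size at least $k(k+1)/4$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We first show that some chain $K_e$ has at least $k$ elements.

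A *stay* at $e$ is a pair $(e,j)$ with $0\le j\le|K_e|$ and $\mathbf v_0(e)+j$ odd. It is *opened* by the $j$-th element of $K_e$ and *closed* by the $(j+1)$-st, when these exist. There are exactly $k$ stays with $j=0$.

The entries of each $\mathbf v_p$ sum to zero, so $p$ closes as many stays as it opens. Link the stays it closes to the stays it opens by any bijection. Following links from the stays with $j=0$ gives $k$ disjoint *routes*. The linking elements strictly increase along a route.

Fix a route and an ideal $I$. Then $I$ contains a prefix of the linking elements of the route. The stay $(e,j)$ reached after this prefix satisfies $h_e(I)=j$, so $e\in f(I)$. Thus the positions visited by the route meet every $k$-subset of $[2k]$. The route therefore visits at least $k+1$ positions and has at least $k$ links. Each link accounts for two pairs $(p,e)$ with $p\in K_e$, and different links account for different pairs. Hence $\sum_e|K_e|\ge2k^2$, and $|K_e|\ge k$ for some $e$.

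Apply Lemma 9 with $\varphi=x_e$, and then with $\varphi=1-x_{e'}$ for any $e'\neq e$. Dropping these two coordinates leaves a representation of the $(k-1)$-subsets of a $(2k-2)$-set, of size at most $|P|-k/2$. By induction, $|P|\ge k/2+(k-1)k/4=k(k+1)/4$. ∎

### 3.2 The instance

*Proof of Theorem 3.* There are $2k$ blocks, indexed cyclically by $i\in[2k]$. Block $i$ has critical men $a_i,a_i'$ and women $b_i,b_i'$. The preference lists are as follows.

| Vertex | Preference list |
|---|---|
| $a_i$ | $b_i,\ b_{i+1},\ b_i'$ |
| $a_i'$ | $b_i',\ b_i$ |
| $b_i'$ | $a_i,\ a_i'$ |
| $b_i$ for $i\le k$ | $a_{i-1},\ a_i',\ a_i$ |
| $b_i$ for $i>k$ | $a_i',\ a_i,\ a_{i-1}$ |

Each block has as many men as women, so a perfect matching uses $(a_i,b_{i+1})$ if and only if it uses $(a_{i-1},b_i)$. The perfect matchings are therefore of two kinds:

- the matching $N_0=\{(a_i,b_{i+1}),(a_i',b_i'):i\in[2k]\}$;
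- for each $S\subseteq[2k]$, the matching $M_S$ that uses $(a_i,b_i),(a_i',b_i')$ for $i\in S$ and $(a_i,b_i'),(a_i',b_i)$ for $i\notin S$.

Within a block, both men prefer the first option and both women prefer the second. So any two matchings $M_S$ and $M_{S'}$ tie.

Now compare $M_S$ with $N_0$. The vertices $a_i'$ and $b_i'$ either both abstain or vote in opposite ways. Exactly half of the women $b_i$ vote for each side. The man $a_i$ votes for $M_S$ if $i\in S$, and for $N_0$ otherwise. So the margin of $M_S$ over $N_0$ is $2|S|-2k$.

Hence the popular feasible matchings are exactly the $M_S$ with $|S|\ge k$. They are all dominant, since no feasible matching is larger. Take any representation of them, keep only the coordinates $(a_i,b_i)$, and apply Lemma 9 with $\varphi=|S|-k$. By Lemma 11, the size is at least $k^2/4=\ell m/160$. ∎

## 4 The Lower Bound for All Densities

Theorem 4 rests on the following two results. The first is proved in Sections 4.1 and 4.2, and the second in Section 4.3.

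**Theorem 12.** *Let $g,q,d,L$ be positive integers with $d<q$ and $L\ge10$. There is an instance with $C=A$, with $|A|=|B|\le8gq+10g^2L$, with at most $28gqd+26g^2L$ edges, and with disjoint edge sets $E_1,\dots,E_{2g}$ of size $qd$ each, that has the following property. For every choice of edges $e_u\in E_u$, there are popular feasible matchings $M(t)$, $t\in[L]^{2g}$, such that:*

1. *$M(t)\cap E_u=\{e_u\}$ if $t_u$ is even, and $M(t)\cap E_u=\emptyset$ if $t_u$ is odd.*
2. *If $u\ne v$ and $t'_u-t_u=t'_v-t_v$ is odd, then there is a sequence of edges from $e_u$ to $e_v$ that belong alternately to $M(t)$ and $M(t')$, and in which consecutive edges are exclusive in the family of popular feasible matchings.*

**Theorem 13.** *Let $L\ge20$ be a multiple of $4$, let $k\ge400\ln L$ be an integer, and let $g=k(k+1)$. Suppose that $\tau:[L]^g\to\{0,\dots,T\}^g$ satisfies the following condition.*

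> $(*)$ *If $u\ne v$ and $t_u'-t_u=t_v'-t_v$ is odd, then $\tau_u(t')-\tau_u(t)$ and $\tau_v(t')-\tau_v(t)$ are nonzero and have the same sign.*

*Then $T\ge L/4$.*

*Proof of Theorem 4.* Apply Theorem 12 with
$$k=\lceil400\ln\ell\rceil,\quad g=k(k+1),\quad L=4\Big\lfloor\frac{\ell}{208g^2}\Big\rfloor,\quad q=\Big\lfloor\frac{\ell}{56g}\Big\rfloor,\quad d=\min\Big\{q-1,\Big\lfloor\frac m\ell\Big\rfloor\Big\}.$$
For large $\ell$, these values meet the hypotheses of Theorems 12 and 13. The instance has at most $\ell$ men and at most $\ell d/2+\ell/2\le m$ edges. Its popular feasible matchings are all dominant. Take any representation of them.

We forbid edges of $E_1\cup\dots\cup E_{2g}$ one at a time. Throughout, we maintain a representation of the popular feasible matchings that avoid all forbidden edges. This family is never empty, because it contains $M(1,\dots,1)$. As long as at least $g$ of the sets $E_u$ contain an edge that is not forbidden, we do the following.

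(a) Choose a set $U$ of $g$ such indices, and an edge $e_u\in E_u$ that is not forbidden for each $u\in U$. For $u\notin U$, choose $e_u$ arbitrarily and fix $t_u=1$.

(b) By Theorem 12(1), for every $t\in[L]^U$ the matching $M(t)$ avoids the forbidden edges. Choose an ideal $I_t$ mapped to it, and put $\tau_u(t)=h_{e_u}(I_t)$.

(c) By Theorem 12(2) and Lemma 10, $\tau$ satisfies $(*)$. By Theorem 13, $|K_{e_u}|\ge L/4$ for some $u\in U$. Forbid this edge $e_u$. By Lemma 9, the size of the representation drops by at least $L/8$.

The process stops only when more than $g$ of the sets $E_u$ are entirely forbidden, so it runs for at least $gqd$ rounds. The original size is therefore at least $gqdL/8$. The theorem follows, since $gq=\Omega(\ell)$, $L=\Omega(\ell/\log^4\ell)$ and $d=\Omega(\min\{m/\ell,\ \ell/\log^2\ell\})$. ∎

### 4.1 The construction

We give each edge $e$ a *label* $\theta(e)\in[0,4)$, with distinct labels at each vertex. **Men prefer smaller labels and women prefer larger labels.** All labels below are reduced modulo $4$. The instance has three kinds of parts.

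**The hubs.** For each $u\in[2g]$, hub $u$ consists of a switch and a dense block.

- The *switch* has men $c_u,c_u'$ and women $z_u,z_u'$. The edges $(c_u,z_u)$ and $(c_u',z_u')$ have label $0$. The edges $(c_u,z_u')$ and $(c_u',z_u)$ have label $2$. Write $\mu_u=(c_u,z_u)$.
- The *block* has men $x_i,x_i'$ and women $w_i,w_i'$ for $i\in\mathbb Z_q$, where we omit the index $u$. Its *rest edges* $(x_i,w_i)$ and $(x_i',w_i')$ have label $2$.
- For $i\in\mathbb Z_q$ and $j\in[d]$, the block also contains a *square* $Q_{i,j}$. Its *straight* edges $(x_i,w_{i+j})$ and $(x_i',w_{i+j}')$ have label $\frac{2j-1}{4d}$. Its *crossed* edges $(x_i,w_{i+j}')$ and $(x_i',w_{i+j})$ have label $\frac{2j}{4d}$.

The set $E_u$ consists of the $qd$ edges $(x_i,w'_{i+j})$, one from each square.

**The tubes.** For each pair $u<v$, there is a tube with layers $i=0,\dots,2L$.

- Layer $i$ has two *sites* $(i,y)$, one for each $y\in\mathbb Z_4$ with $y\equiv i\pmod 2$. Site $(i,y)$ consists of a man $a_{i,y}$ and a woman $b_{i,y}$, joined by an edge with label $y+2$.
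- For $i<2L$, there are *links* $(a_{i,y},b_{i+1,y\pm1})$ with labels $y\pm\frac12$. The four links between two consecutive layers have distinct labels.
- There is an extra man $a^*$ and an extra woman $b^*$. For $y\in\{0,2\}$, the *end edges* $(a^*,b_{0,y})$ and $(a_{2L,y},b^*)$ have label $y$.

**The guard edges.** The *ports* of a hub are its rest edges, together with one end edge from each of its tubes. The tube for $u<v$ contributes $(a^*,b_{0,2})$ as a port of $u$ and $(a_{2L,2},b^*)$ as a port of $v$. All ports have label $2$.

For each port $(a,b)$ of hub $u$, add a *guard edge* $(a,z_u)$ with a label in $(1,\frac32)$ and a guard edge $(c_u,b)$ with a label in $(3,\frac72)$. Choose all these labels to be distinct.

All men are critical, and every hub and tube has as many men as women. Count each guard edge with the part that contains its port. Then a hub has $2q+2\le 4q$ men and $4+6q+4qd\le14qd$ edges. A tube has $4L+3\le 5L$ men and $12L+10\le13L$ edges. There are $2g$ hubs and at most $2g^2$ tubes, which gives the size bounds in Theorem 12.

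### 4.2 Correctness of the construction

We certify popularity with a version of the level certificates of [2, 10].

**Definition 14 (Timing).** A *timing* of a perfect matching $M$ assigns to each $e\in M$ a real number congruent to $\theta(e)$ modulo $4$. This number is the *time* of $e$ and of both its endpoints. For every edge $e=(a,b)\notin M$, we require that the closed interval between the times of $a$ and $b$ contain no number congruent to $\theta(e)$ modulo $4$.

**Lemma 15.** *A perfect matching that has a timing is a popular feasible matching.*

*Proof.* Write the time of a vertex $x$ as $4\,\mathrm{level}(x)+\theta_x$, where $\theta_x$ is the label of its edge in $M$ and $\mathrm{level}(x)$ is an integer.

Let $e=(a,b)\notin M$. By Definition 14, the integer $n=\lfloor(\mathrm{time}(x)-\theta(e))/4\rfloor$ is the same for $x=a$ and $x=b$. It equals $\mathrm{level}(x)$ if $\theta(e)<\theta_x$, and $\mathrm{level}(x)-1$ otherwise. Count a vote for $e$ as $+1$ and a vote for $M$ as $-1$. Then $a$ votes $2(n-\mathrm{level}(a))+1$ and $b$ votes $2(\mathrm{level}(b)-n)-1$. These votes sum to
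$$2\big(\mathrm{level}(b)-\mathrm{level}(a)\big).$$
The same formula holds for $e\in M$, where both endpoints abstain.

So the margin of any perfect matching over $M$ is $2\sum_{b\in B}\mathrm{level}(b)-2\sum_{a\in A}\mathrm{level}(a)$. This is zero, because $M$ pairs vertices of equal level. ∎

**Lemma 16.** *No popular feasible matching contains both $\mu_u$ and a port of hub $u$.*

*Proof.* Suppose a perfect matching contains $(c_u,z_u)$ and the port $(a,b)$. Replace these two edges by $(a,z_u)$ and $(c_u,b)$. The vertices $a$, $b$ and $z_u$ gain, and only $c_u$ loses. ∎

*Proof of Theorem 12.* Fix the edges $e_u$ and a vector $t\in[L]^{2g}$. We define $M(t)$ and its times part by part, and check Definition 14 for the unused edges as we go.

*Switch of hub $u$.* Use the two edges with label $2t_u \bmod 4$, at time $2t_u$. An unused edge has label $2t_u+2$, and both its endpoints have time $2t_u$.

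*Block of hub $u$, with $t_u$ odd.* Use the rest edges, at time $2t_u\equiv2\pmod 4$. All unused edges have labels in $(0,\frac12]$, so the condition holds.

*Block of hub $u$, with $t_u$ even.* Let $e_u$ lie in $Q_{i,j}$. Use the crossed edges of $Q_{i,j}$ and the straight edges of $Q_{i',j}$ for all $i'\ne i$. A used edge $e$ gets time $2t_u+\theta(e)$. All times in the block then lie in $2t_u+[\frac{2j-1}{4d},\frac{2j}{4d}]$. So only the unused edges of the squares with second index $j$ need checking. In each such square, all four vertices have the same time, which is not congruent to the label of the unused edges.

*Tube for $u<v$.* Let $y_0,\dots,y_{2L}$ be the integer walk that starts at $y_0=2t_u$, takes $L+t_v-t_u$ steps of $+1$, and then takes $L-t_v+t_u$ steps of $-1$. It ends at $y_{2L}=2t_v$. In layer $i$, call the site $(i,y_i)$ *visited* and the site $(i,y_i+2)$ *idle*. Use the following edges.

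| Edge | Time |
|---|---|
| $(a^*,b_{0,y_0})$ | $y_0$ |
| $(a_{i,y_i},b_{i+1,y_{i+1}})$ for $i<2L$ | $(y_i+y_{i+1})/2$ |
| $(a_{2L,y_{2L}},b^*)$ | $y_{2L}$ |
| the edge of the idle site in layer $i$ | $y_i$ |

Each time is congruent to the label of its edge. There are three kinds of unused edges.

- The edge of a visited site has label $y_i+2$, and its endpoints have times within $\frac12$ of $y_i$.
- An unused end edge at layer $i\in\{0,2L\}$ has label $y_i+2$, and both its endpoints have time $y_i$.
- The endpoints of an unused link from layer $i$ have times between $y_i$ and $y_{i+1}$. The only element of $\mathbb Z+\frac12$ in this interval is the time of the used link, which has a different label.

*Guard edges of hub $u$.* None is used. Their endpoints have times in $[2t_u,2t_u+\frac12]$, and their labels lie in $(1,\frac32)\cup(3,\frac72)$. So the condition holds.

By Lemma 15, $M(t)$ is a popular feasible matching. Property (1) holds by construction.

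For property (2), let $u<v$ and let $t_u'-t_u=t_v'-t_v$ be odd. The walks for $t$ and $t'$ in the tube for $u,v$ take the same steps, and they differ by $2$ modulo $4$ in every layer. So every site is visited in one matching and idle in the other. Within this tube, $M(t)\oplus M(t')$ is therefore a single alternating cycle. It runs from $a^*$ to $b^*$ along one walk and returns along the other, and it contains both ports of the tube.

Now take the sequence that starts with
$$e_u,\quad\text{the rest edge at the man of }e_u,\quad\mu_u,\quad\text{the port of }u\text{ in the tube},$$
follows the cycle to the port of $v$, and ends with
$$\mu_v,\quad\text{the rest edge at the man of }e_v,\quad e_v.$$
The edges $e_u$ and $\mu_u$ are used exactly when the $u$-th coordinate is even, and the ports of $u$ exactly when it is odd. The same holds at $v$. So the sequence alternates between $M(t)$ and $M(t')$. Two consecutive edges either share a vertex or are exclusive by Lemma 16. ∎

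### 4.3 Finding a long chain

The difficulty in Theorem 13 is that $\tau_u$ may depend on all coordinates of $t$. We first extract two functions of one variable that inherit $(*)$ on most pairs.

**Lemma 17.** *Under the hypotheses of Theorem 13, suppose that $T<L$. Then there are functions $\phi,\psi:[L]\to\{0,\dots,T\}$ and a set $\Gamma\subseteq[L]^2$ with $|\Gamma|\ge0.99L^2$ such that the following holds. If $(a,b),(a+\delta,b+\delta)\in\Gamma$ and $\delta$ is odd, then $\phi(a+\delta)-\phi(a)$ and $\psi(b+\delta)-\psi(b)$ are nonzero and have the same sign.*

*Proof.* Let $t$ be uniform in $[L]^g$, and put $\lambda_u=(t_u,\tau_u(t))$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, with natural logarithms. For $Z\subseteq[g]$ and distinct $u,v\notin Z$, define
$$D=\mathsf I(\lambda_u;\lambda_v\mid\lambda_Z)+\big(\ln L-\mathsf H(t_u\mid\lambda_Z)\big)+\big(\ln L-\mathsf H(t_v\mid\lambda_Z)\big).$$

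*Step 1: some choice of $Z,u,v$ has $D\le0.01$.* Choose distinct indices $v,u_1,\dots,u_k$ uniformly at random, and choose $j$ uniformly from $[k]$. Put $u=u_j$ and $Z=\{u_1,\dots,u_{j-1}\}$.

By the chain rule, the sum over $j$ of the first term of $D$ is at most $\mathsf H(\lambda_v)\le2\ln L$. So this term has expectation at most $2\ln L/k$.

For fixed $Z$, independence of the coordinates of $t$ gives
$$\sum_{w\notin Z}\mathsf H(t_w\mid\lambda_Z)\ \ge\ \mathsf H(t_{[g]\setminus Z}\mid t_Z)-\mathsf H(\tau_Z)\ \ge\ (g-|Z|)\ln L-|Z|\ln L.$$
Given $Z$, each of $u$ and $v$ is uniform outside $Z$. So each of the last two terms of $D$ has expectation at most $k\ln L/(g-k)=\ln L/k$. Altogether, $\mathbb E D\le4\ln L/k\le0.01$.

*Step 2: passing to functions.* Fix $Z,u,v$ with $D\le0.01$. Since $D$ is an average over the values of $\lambda_Z$, we can fix a value for which the corresponding quantity $D_0$ is at most $0.01$. Let $\pi$ be the distribution of $(t_u,\tau_u,t_v,\tau_v)$ given this value.

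Let $\pi_u(\cdot\mid a)$ be the distribution under $\pi$ of $\tau_u$ given $t_u=a$. Choose it arbitrarily if $t_u=a$ has probability zero. Define $\pi_v(\cdot\mid b)$ in the same way, and put
$$\tilde\pi(a,\alpha,b,\beta)=L^{-2}\,\pi_u(\alpha\mid a)\,\pi_v(\beta\mid b).$$
Expanding the logarithm gives $\mathbb E_\pi\ln(\pi/\tilde\pi)=D_0$. By Jensen's inequality,
$$\tilde\pi(\operatorname{supp}\pi)=\mathbb E_\pi[\tilde\pi/\pi]\ \ge\ \exp(-D_0)\ \ge\ 0.99.$$

Draw $\phi(a)$ from $\pi_u(\cdot\mid a)$ and $\psi(b)$ from $\pi_v(\cdot\mid b)$, independently for all $a,b\in[L]$. Let
$$\Gamma=\{(a,b):(a,\phi(a),b,\psi(b))\in\operatorname{supp}\pi\}.$$
The expectation of $|\Gamma|/L^2$ is $\tilde\pi(\operatorname{supp}\pi)$, so some outcome has $|\Gamma|\ge0.99L^2$. For each $(a,b)\in\Gamma$, there is a vector $t$ with $t_u=a$, $\tau_u(t)=\phi(a)$, $t_v=b$ and $\tau_v(t)=\psi(b)$. The required property now follows from $(*)$. ∎

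*Proof of Theorem 13.* We may assume that $T<L$. Take $\phi,\psi,\Gamma$ from Lemma 17. Call $a\in[L]$ *good* if $(a,b)\notin\Gamma$ for at most $L/10$ values of $b$. At most $L/10$ values of $a$ are not good.

Let $\delta\le L/2$ be positive and odd. There are at least $L/2$ pairs $(a,a+\delta)$ in $[L]$, so some such pair has both members good. Let $(a,a+\delta)$ and $(a',a'+\delta)$ be any two such pairs. At most $4L/10<L/2$ values $b\in[L-\delta]$ fail to satisfy
$$(a,b),\ (a+\delta,b+\delta),\ (a',b),\ (a'+\delta,b+\delta)\in\Gamma.$$
For any remaining $b$, both $\phi(a+\delta)-\phi(a)$ and $\phi(a'+\delta)-\phi(a')$ have the sign of $\psi(b+\delta)-\psi(b)$. So all good pairs at distance $\delta$ give the same nonzero sign, which we call $\sigma(\delta)$.

We claim that $\sigma(\delta)=\sigma(1)$ for all such $\delta$. Suppose that this holds for $\delta$ and that $\delta+2\le L/2$. Since $4L/10<L/2$, there is an $a\in[L-\delta-2]$ for which $a$, $a+1$, $a+2$ and $a+2+\delta$ are all good. The three successive differences of $\phi$ along these points have sign $\sigma(1)$. Hence $\sigma(\delta+2)=\sigma(1)$, and the claim follows by induction.

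At least $L/4-L/10=3L/20$ of the pairs $\{2i-1,2i\}$ with $i\le L/4$ have both members good. List the members of these pairs in increasing order. Consecutive terms differ by an odd number less than $L/2$, so $\phi$ is strictly monotone along the list. Thus $T+1\ge3L/10$, and $T\ge L/4$ because $L\ge20$. ∎

## References

1. M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47, 1993.
2. K. Chatterjee and P. Nimbhorkar. Popular edges with critical nodes. arXiv:2209.10805, 2022.
3. Á. Cseh and T. Kavitha. Popular edges and dominant matchings. *Math. Program.* 172, 2018.
4. Y. Faenza and T. Kavitha. Quasi-popular matchings, optimality, and extended formulations. arXiv:1904.05974.
5. Y. Faenza and X. Zhang. Affinely representable lattices, stable matchings, and choice functions. arXiv:2011.06763.
6. P. Gärdenfors. Match making: assignments based on bilateral preferences. *Behavioral Science* 20, 1975.
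7. D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms.* MIT Press, 1989.
8. R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM J. Comput.* 15, 1986.
9. T. Kavitha. A size-popularity tradeoff in the stable marriage problem. *SIAM J. Comput.* 43, 2014.
10. T. Kavitha. Maximum matchings and popularity. *ICALP*, 2021. arXiv:2011.03434.
11. T. Kavitha. Matchings, critical nodes, and popular solutions. *FSTTCS*, 2021.
12. T. Kavitha and K. Makino. Perfect matchings and popularity in the many-to-many setting. arXiv:2411.00384.
13. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.
14. S. Nakamura and G. M. Masson. Lower bounds on crosspoints in concentrators. *IEEE Trans. Comput.* C-31, 1982.
15. M. Nasre and P. Nimbhorkar. Popular matchings with lower quotas. *FSTTCS*, 2017. arXiv:1704.07546.
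16. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

## A Proof of Corollary 5

**Lower bound.** Theorem 4 gives the second term. For the first, take $\lfloor m/4\rfloor$ disjoint $4$-cycles with no critical men. In each cycle, let the men prefer one perfect matching and the women prefer the other. Every perfect matching of this graph is stable, hence popular [6], and hence dominant. These matchings span an affine space of dimension $\lfloor m/4\rfloor$, so every affine reduction has at least that size.

**Upper bound.** The bound is monotone in $\ell$ and $m$, so we may assume that $|C|=\ell$ and $|E|=m$. We recall the instance $G''$ of [2].

- A critical man $a$ has copies $a^0,\dots,a^{\ell+1}$. Any other man has copies $a^0,a^1$.
- For each copy $a^i$ with $i\ge1$, there is a dummy woman $D_a^i$ with the list $a^{i-1},a^i$.
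- The list of $a^i$ consists of $D_a^i$, then the list of $a$, then $D_a^{i+1}$, omitting dummies that do not exist.
- A woman in $B$ prefers copies of higher level, and keeps her original order within a level.

It is shown in [2] that deleting the dummy edges and identifying the copies of each man maps the stable matchings of $G''$ onto the dominant feasible matchings of $G$.

For every copy $a^i$ with $i\ge2$, delete its edges to all women of $B$ other than the first $\ell+1$ on its list. The pruned instance has at most
$$2m+\ell\min\{m,\ell(\ell+1)\}+2|A|+2\ell^2$$
edges. Since $\ell\le|A|\le m$, this is $O(m+\ell\min\{m,\ell^2\})$.

It remains to show that the two instances have the same stable matchings. Let $S$ be stable in either one. Every dummy woman is the first choice of some copy, so she is matched in $S$. Hence at most one copy of each man has a partner in $B$.

Consider a copy $a^i$ that lost an edge. Suppose it is matched neither to $D_a^i$ nor to one of its first $\ell+1$ women in $B$. By stability, each of these women has a partner she prefers to $a^i$. These partners have level at least $2$, so they are copies of $\ell+1$ distinct critical men, which is impossible.

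So $a^i$ prefers its partner in $S$ to every woman deleted from its list. No deleted edge belongs to $S$ or blocks $S$, and therefore $S$ is stable in both instances. ∎
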